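# Fixed order filter design under joint magnitude and phase constraints: a quasi-polynomial linear programming approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rossignol, Scorletti and Fromion reduced the design of a stable, minimum phase filter of given order, with free poles, to Linear Matrix Inequalities when the constraints bear on the magnitude alone or on the phase alone. We treat both kinds of constraints together. On each frequency band, the admissible gain–phase region may be any finite union of rectangles.

For order $n$, input size $N\ge n$ and tolerance $\varepsilon$, we construct a linear program of size $\exp O(\log(2n)\log^2(N/\varepsilon))$. It is feasible whenever the design problem is. Any feasible point gives a filter of order at most $n$ that meets the constraints within $\varepsilon$ at every frequency. No stability margin is assumed. Rational magnitude bounds that are finite and positive on compact bands are also covered.

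The exact joint problem is NP-hard. Under the Exponential Time Hypothesis, it needs time $N^{\Omega(\log N)}$ even at the fixed tolerance $10^{-4}$. Under that hypothesis our exponent is therefore optimal up to the factor $\log(2n)$.

**Keywords** Filter design, gain–phase templates, linear programming, computational complexity.

## 1 Introduction

### 1.1 Problem interest

Specifications in control often concern both Bode diagrams. A lead network must supply phase near crossover without amplifying noise. A loop shaping controller must avoid certain regions of the Nichols chart. In both cases the order should be low, so the poles have to be decision variables. We ask whether such problems can be solved globally, at the prescribed order, by convex optimization.

### 1.2 Review of earlier design methods

When the poles are fixed, spectral masks can be expressed by Linear Matrix Inequalities (LMIs) [17, 3]. The generalized Kalman–Yakubovich–Popov lemma extends this to convex conic regions for the complex response [9].

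Free poles were handled by Rossignol, Scorletti and Fromion [14]. Their Theorem 3.2 gives an exact LMI for magnitude bounds, with the squared moduli of the numerator and denominator as unknowns. Their Theorem 4.1 treats phase bounds, with the numerator times the conjugate denominator as unknown. These changes of variables do not combine. Sandberg, Lanzon and Anderson [15] likewise give one method for each criterion.

For constraints on the full complex response with free poles, there are convex relaxations [16] and global interval searches [11]. The general guarantees known to us come from decision procedures over the reals and are exponential in the order; see [5, Proposition 3]. Ghane and Hassibi [5] recently proved that the related problem of scalar $H_\infty$ approximation is NP-hard. Their reduction uses exponentially small gaps, so it does not address a fixed tolerance.

### 1.3 Proposed approach and contributions

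We extend the convex formulation of [14] to joint constraints, up to an arbitrary tolerance and with no increase in order (Theorems 3.1 and 3.2). The cost is quasi-polynomial in the order. Theorem 4.1 shows that, under standard complexity hypotheses, neither the tolerance nor a superpolynomial cost can be avoided.

The logarithm of a frequency response is a sum over poles and zeros. We cut the frequency axis recursively at points that avoid them. The interaction between an interval and its exterior can then be described by polylogarithmically many bits.

Several ideas are borrowed:

- The compression of interactions comes from the fast multipole method [7] and resembles the moment covers of [2].
- Dynamic programming over a hierarchical partition follows [1]. Its conversion into a linear program follows [10].
- The fixed tolerance lower bound embeds a formula into a network, in the spirit of [12], using derandomized routing [13].
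- The NP-hardness proof reads a product of integers from a ratio of gains, as in [5].

The constants are large, and we make no claim of practical efficiency. For magnitude alone or phase alone, the LMIs of [14] remain preferable.

### 1.4 Paper outline

Section 2 states the problem, Section 3 gives the linear program, and Section 4 gives the lower bounds. Section 5 describes two consequences for control. The longer proofs are in the appendices.

### 1.5 Notations

Let $\mathcal F_n$ be the set of real transfer functions
$$F(s)=\kappa\prod_\zeta (s-j\zeta)^{\sigma(\zeta)},\qquad \kappa>0,\quad \operatorname{Im}\zeta>0,$$
with $a$ zeros ($\sigma=1$) and $b$ poles ($\sigma=-1$), where $a\le b\le n$. These are the proper, stable, minimum phase filters of order at most $n$ with positive gain. A negative gain only shifts the phase by $\pi$.

We call the points $\zeta$ *roots*. They are counted with multiplicity and are invariant under the *mirror* map $\zeta\mapsto-\bar\zeta$. Using the principal logarithm, put
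$$\ell_\zeta(\omega)=\operatorname{Log}\big(j(\omega-\zeta)\big),\qquad f=\ln\kappa+\sum_\zeta\sigma(\zeta)\ell_\zeta .$$
Then $f(\omega)=\ln|F(j\omega)|+j\arg F(j\omega)$, where the phase is continuous and vanishes at $0$. The *field* of a set of roots is its part of this sum.

The symbol $\mathrm{poly}$ denotes a quantity bounded by $(N/\varepsilon)^{O(1)}$.

## 2 Problem statement

A *band* is a closed interval of $[0,\infty)$ with rational endpoints. It may be unbounded or reduced to a point. A *template* is a finite union of rectangles
$$\{z:\ \ln L\le \operatorname{Re}z\le\ln U,\quad \theta^l\le \operatorname{Im}z\le\theta^u\}.$$
Here $L,U$ are positive rationals and $\theta^l,\theta^u$ are rational multiples of $\pi$. Any of the four bounds may be absent.

**Joint design problem** *Given $n\ge1$ and finitely many bands $\Omega_i$ with templates $\mathcal T_i$, find $F\in\mathcal F_n$ such that*
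$$\forall i,\ \forall\omega\in\Omega_i,\qquad f(\omega)\in\mathcal T_i. \tag{1}$$

The size $N$ is $n$ plus the binary length of the data. A filter satisfies (1) *with tolerance $\varepsilon$* if $\operatorname{dist}(f(\omega),\mathcal T_i)\le\varepsilon$ for all these $i$ and $\omega$. We take $1/\varepsilon$ to be an integer, at least $2$.

## 3 Proposed approach to the joint design

### 3.1 Piecewise constant formulation

#### Bounded formulation

A solution may have roots arbitrarily close to the axis or arbitrarily far away. The first lemma removes this difficulty.

**Lemma 3.1** *There is an integer $P=\mathrm{poly}$, computable from $N$ and $\varepsilon$, with the following property. If (1) has a solution in $\mathcal F_n$, then some filter in $\mathcal F_n$ satisfies (1) with tolerance $\varepsilon/2$ and has*
$$|\ln\kappa|\le P,\qquad 2^{-P}\le\operatorname{Im}\zeta\le|\zeta|\le2^P\quad\text{for all its roots.}$$

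**Proof** Appendix A.

Let $M$ be the least power of two with $M\ge64n$, and set
$$R=2^{P+1},\qquad S=60nP,\qquad \tau=\frac{\varepsilon}{10S},\qquad V=10n(P+M).$$
Let $\mathcal A$ be the class of continuous functions $c+\sum_i\pm\log(x-w_i)$ on $[-1,1]$ that have at most $2n$ logarithmic terms, are bounded by $V$, and satisfy
$$|x-w_i|\ge\tfrac1{16}\big(1-|x|+1/M\big)\qquad(-1\le x\le1). \tag{2}$$

**Lemma 3.2** *In time $\exp O(\log(2n)\log^2(N/\varepsilon))$ one can list a set $\mathcal N$ of piecewise polynomials such that every function in $\mathcal A$ is uniformly within $\tau/10$ of a member of $\mathcal N$.*

**Proof** Appendix B.

#### Finite dimensional formulation

For an interval $I$, put $\gamma(I)=2^{\lfloor\log_2|I|\rfloor}/M$. A closed interval $I\subset[-R,R]$ is *admissible* if $|I|\ge2^{-P-2}$, its endpoints are multiples of $\gamma(I)$, and it is either *central* ($I=-I$) or contained in $(0,R]$. Let $\mu$ be its midpoint and $x=2(\omega-\mu)/|I|$ its local coordinate.

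A *state* is a tuple $(I,a,b,g,h)$, where $I$ is admissible, $a,b\in\{0,\dots,n\}$, and for some $\varphi,\psi\in\mathcal N$,
$$g(\omega)=\varphi(x)\quad(|x|\le1),\qquad h(\omega)=(a-b)\operatorname{Log}\big(j(\omega-\mu)\big)+\psi(1/x)\quad(|x|\ge1).$$
The state stands for $a$ zeros and $b$ poles still to be placed above $I$. The function $h$ models their field outside $I$, and $g$ models the rest of $f$ on $I$. To mirror a state, replace $\omega$ by $-\omega$ and conjugate the values.

Below, $\approx$ denotes a numerical test that accepts if the uniform error is at most $\tau/2$ and rejects if it exceeds $\tau$. A function *fits* on a set if, at the points of that set in each $\Omega_i$, its distance to $\mathcal T_i$ is at most $\varepsilon/2$, tested with the same slack. There are four kinds of *rules*.

1. **Start.** Choose an integer power $\kappa$ of $1+\tau/10$ with $|\ln\kappa|\le P+1$. Produce a state on $[-R,R]$ such that $a\le b$, $g\approx\ln\kappa$, and $\ln\kappa+h$ fits on $[R,\infty)$.

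2. **Insert.** Choose a sign $\sigma$ and a root $\zeta=\mu+|I|(u+jv)$, where $|u|\le1$ and $\frac18\le v\le1$ are multiples of $\tau/200$. If $I$ is central, either take $u=0$ or insert the mirror root as well. Let $\phi$ be the inserted field. Replace the state by $(I,a',b',g',h')$, where the counts are reduced accordingly, $g'\approx g+\phi$ and $h\approx h'+\phi$.

3. **Split.** If $a+b>0$, cut $I$ into consecutive intervals $I_1,I_2,I_3$ with lengths in $[|I|/4,|I|/2]$. Replace the state by states on these intervals whose counts add up to $(a,b)$, with
$$g_k\approx g+\sum_{l\ne k}h_l\ \text{ on }I_k,\qquad h\approx h_1+h_2+h_3\ \text{ outside }I.$$
If $I$ is central, the cuts are symmetric and the data on $I_1$ mirror the state on $I_3$. Only the states on $I_2$ and $I_3$ are then produced.

4. **Stop.** Remove a state if $a=b=0$, $h\approx0$, and $g$ fits on $I$.

Within a gap between consecutive band endpoints, including the last unbounded gap, the constraints do not depend on the frequency. We therefore identify noncentral states that are translates of each other inside the same open gap. We identify their rules in the same way.

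Let $m(s,r)$ be the number of copies of state $s$ produced by rule $r$. The linear program has one variable $y_r$ for each rule:
$$y\ge0,\qquad \sum_{r\text{ start rule}}y_r=1,\qquad \sum_{r\text{ applied to }s}y_r=\sum_r m(s,r)\,y_r\quad\text{for every state }s. \tag{3}$$

**Theorem 3.1** *The program (3) can be built and solved in deterministic time*
$$\exp O\big(\log(2n)\,\log^2(N/\varepsilon)\big). \tag{4}$$
*Each of the following propositions implies the next.*

(i) *Some $F\in\mathcal F_n$ satisfies (1).*

(ii) *The program (3) is feasible.*

(iii) *Some $F\in\mathcal F_n$ with rational coefficients satisfies (1) with tolerance $\varepsilon$.*

*A filter as in (iii) can be computed in time (4) from the support of any feasible point.*

**Proof** Appendix C.

**Interpretation** The set of solutions of (1) need not be convex. Convexity comes from lifting: (3) describes mixtures of recursive constructions of a filter, and each construction in such a mixture is itself valid.

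### 3.2 General formulation

We now allow the frequency dependent magnitude bounds of [14], together with phase bounds. Consider finitely many constraints of the forms
$$|F(j\omega)|<U(\omega),\qquad |F(j\omega)|>L(\omega),\qquad \arg F(j\omega)<\theta^u,\qquad \arg F(j\omega)>\theta^l, \tag{5}$$
each on its own band. The phase bounds are as in Section 2. Each $U$ or $L$ is a rational function given by full lists of rational coefficients, which count towards $N$. We say that (5) holds *with margin $\varepsilon$* if it holds for the bounds $e^{-\varepsilon}U$, $e^{\varepsilon}L$, $\theta^u-\varepsilon$ and $\theta^l+\varepsilon$.

**Theorem 3.2** *Assume that each magnitude bound has a compact band, on which it is finite and positive. In time (4), by solving one program of the form (3), one can either compute $F\in\mathcal F_n$ satisfying (5) at every frequency, or certify that no $F\in\mathcal F_n$ satisfies (5) with margin $\varepsilon$.*

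**Proof** Standard separation bounds for roots of integer polynomials give $|\ln U|\le N^{O(1)}$ and $|(\ln U)'|\le2^{N^{O(1)}}$ on the band. Moreover, $U$ has $O(N)$ intervals of monotonicity. Root isolation and bisection therefore give a staircase between $\ln U-\varepsilon$ and $\ln U-\varepsilon/2$ whose description has length $\mathrm{poly}$.

Treat the other bounds likewise. Each step is a half-plane template. Apply Theorem 3.1 with tolerance $\varepsilon/4$. A filter with margin $\varepsilon$ satisfies these templates, and a filter within $\varepsilon/4$ of them satisfies (5). QED

## 4 Limits of the joint design

The Exponential Time Hypothesis (ETH) asserts that, for some $c_0>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{c_0v})$. By [8] and the usual duplication of variables, it implies the same statement in terms of the number of clauses. This holds even when each clause has at most three literals and each variable has at most three occurrences. We call such formulas *sparse*.

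**Lemma 4.1** *From a sparse formula with $m$ clauses one can compute, in time $2^{O(\sqrt m)}$, integers $k=\Theta(\sqrt m)$ and $T\in(2k,7k]$, and sets $S_1,\dots,S_T$ of integers bounded by $2^{O(k)}$, with the following properties.*

(i) *If the formula is satisfiable, some real polynomial $Q$ of degree less than $k$ has $Q(t)\in S_t$ for all $t$.*

(ii) *If some real polynomial of degree less than $2k$ has this property, the formula is satisfiable.*

**Proof** Appendix D.

**Theorem 4.1** *Consider the task of distinguishing instances where (1) has a solution in $\mathcal F_n$ from instances where it has none even with tolerance $\varepsilon$. The following hold even if each template is a single rectangle.*

(a) *Under ETH, there is $c>0$ such that no deterministic algorithm performs the task for $\varepsilon=10^{-4}$ in time $O(N^{c\log N})$.*

(b) *If $1/\varepsilon$ is given in binary, the task is NP-hard. In particular, exact feasibility is NP-hard.*

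**Proof** Appendices E and F.

**Remark** Under ETH, part (a) excludes every reformulation of the joint problem that can be both built and solved in polynomial time, even at the fixed tolerance $10^{-4}$. The separation between magnitude and phase in [14] is thus intrinsic.

## 5 Applications

### 5.1 Lead filters with limited gain

Phase windows such as those of [14, Section 5.2] can now be combined with magnitude bounds. Suppose that $n_\varepsilon\ge1$ is the least order at which (5) can be met with margin $\varepsilon$. Applying Theorem 3.2 for $n=1,2,\dots$ gives a filter of order at most $n_\varepsilon$ that violates no constraint.

### 5.2 Nichols chart constraints

Theorem 3.1 does not need convex or connected templates. It therefore applies to forbidden regions of the Nichols chart whose complements are given as unions of rectangles. Closed loop stability is a separate requirement, which the templates must be chosen to enforce.

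## 6 Conclusion

Joint magnitude and phase design with free poles reduces, up to any tolerance and at the prescribed order, to a linear program of quasi-polynomial size. At a small fixed tolerance, the cost is at most $N^{O(\log N\log 2n)}$ and, under ETH, at least $N^{\Omega(\log N)}$. We have not determined whether the factor $\log 2n$ is necessary.

## A Proof of Lemma 3.1

We enlarge very tight groups of roots in such a way that the response changes appreciably only where the gain lies beyond all the bounds.

Let $\chi(z)$ be obtained from $z$ by clipping its real part to $[-N-1,N+1]$. The finite gain bounds have logarithms in $[-N,N]$. Hence, for $0\le t<1$, the point $z$ is within $t$ of a template if and only if $\chi(z)$ is. It suffices to preserve the clipped values on each band up to $\varepsilon/2$.

**Clusters.** Let $B$ consist of $0$, $\pm1$, and the finite band endpoints with their negatives. Its points are bounded by $2^N$ and are at least $2^{-N}$ apart. Let $Z$ consist of $B$, the roots of a solution, and their real parts. Put $m=|Z|=O(N)$ and $\eta=\varepsilon2^{-N}/C_0$, where $C_0$ is a large absolute constant.

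A *cluster* is a proper subset $C\subset Z$ with at least two points, one of them real, such that
$$d_C:=\operatorname{diam}C\le\eta^4\operatorname{dist}(C,Z\setminus C).$$
Two clusters are nested or disjoint, since otherwise each diameter would be at most $\eta^4$ times the other. Together with $Z$, they form a tree with at most $m$ *nodes*. The definition also gives three facts:

- A cluster that contains a root contains its real part.
- A mirror invariant cluster contains $0$.
- A cluster that contains two points of $B$ contains $B$.

Choose a real centre $c_C$ in each node, compatibly with the mirror map. Take $0$ if possible, and otherwise a point of $B$ if possible. Let $R_C=\operatorname{dist}(c_C,Z\setminus C)$, with $R_Z=\infty$. Let $q_C$ be the sum of the signs of the roots in $C$.

If $x\in C$ is real and $z\in C\setminus\{x\}$ does not share a child of $C$ with $x$, then
$$|x-z|\ge\eta^{5m}d_C. \tag{6}$$
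Indeed, sort the distances from $x$ to the points of $C$, starting at $|x-z|$. The last is at least $d_C/2$. A ratio above $\eta^{-5}$ between consecutive distances would give a smaller cluster containing $x$ and $z$. In particular, a child $C$ of $E$ satisfies $\eta^{5m}d_E\le R_C\le d_E$.

**Cores and necks.** The *core* of $C$ is the set of real $\omega$ such that $|\omega-c_C|\le d_C/\eta$ and $|\omega-c_{C'}|\ge\eta R_{C'}$ for every child $C'$. The *neck* of $C$ is given by $d_C/\eta\le|\omega-c_C|\le\eta R_C$. Cores and necks tile the real line. Expanding each logarithm gives, on each half of the neck,
$$f(\omega)=\text{constant}+q_C\ln|\omega-c_C|+O(n\eta). \tag{7}$$

On the core, (6) gives $\eta^{5m+2}d_C\le|\omega-\zeta|\le2d_C/\eta$ for roots in $C$. For the other roots, $|\omega-\zeta|/|c_C-\zeta|\in[\frac12,2]$. Let $h_C$ be the maximum of $\operatorname{Re}f$ on the core, and let $L_C=\ln(R_C/d_C)$. For some $P_0=\mathrm{poly}$, these estimates and (7) give
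$$|\operatorname{Re}f-h_C|\le P_0\ \text{ on the core},\qquad |h_E-h_C-q_CL_C|\le P_0, \tag{8}$$
where $E$ is the parent of $C$.

**Dilation factors.** Put $W=P_0+N+1+4n\ln(1/\eta)$. Let $H$ be the union of the intervals of radius $W$ about $0$ and about all the $h_C$. Its measure $|H|$ is $\mathrm{poly}$. Define
$$\Phi(h)=\int_0^h\mathbf 1_H,\qquad s_C=\Phi(h_C)-h_C.$$
The function $\Phi$ is nondecreasing and is the identity on $[-W,W]$. On the core of $C$ we have $\Phi(\operatorname{Re}f)=\operatorname{Re}f+s_C$, so $\chi(f+s_C)=\chi(f)$ there.

For each cluster $C$ with parent $E$, there is $\lambda_C\ge1$ such that
$$q_C\ln\lambda_C=s_C-s_E,\qquad 4\ln(1/\eta)\le L_C-\ln\lambda_C\le\mathrm{poly}. \tag{9}$$
There are three cases.

- If $q_C=0$, then $s_C=s_E$ by (8). Choose $\lambda_C$ to give equality in the lower bound.
- If $q_C\ne0$ and $s_C=s_E$, take $\lambda_C=1$. Then $|h_E-h_C|\le|H|$, so $L_C\le|H|+P_0$.
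- Otherwise $|h_E-h_C|>2W$. The numbers $q_C$, $h_E-h_C$ and $s_C-s_E$ have the same sign, so the equation in (9) defines $\lambda_C>1$. By (8), $q_C(L_C-\ln\lambda_C)$ is within $P_0$ of $\Phi(h_E)-\Phi(h_C)$, whose modulus lies in $[2W,|H|]$. Both bounds follow.

These choices are mirror symmetric.

**The new filter.** Define affine maps by $A_Z=\mathrm{id}$ and $A_C(z)=A_E(c_C+\lambda_C(z-c_C))$. Let $\Lambda_C$ be the slope of $A_C$. Move each root $\zeta$ to $\zeta'=A_C(\zeta)$, where $C$ is the smallest node containing it, and multiply $\kappa$ by $e^{s_Z}$. This gives a filter in $\mathcal F_n$, with logarithmic response $\tilde f$.

By (9), $\lambda_Cd_C\le\eta^4R_C$. Induction along the tree then gives the following fact. The roots and core points of $C$ and of its descendants lie within $\eta^3R_C$ of $c_C$. So do their images, once pulled back by the map $A_E$ of the parent of $C$.

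Now fix $\omega$ in the core of a node $C$, put $\omega'=A_C(\omega)$, and fix a root $\zeta$. Let $G$ be the smallest node containing both $C$ and $\zeta$. If a child $C_1$ of $G$ contains $C$ or $\zeta$, then $|\omega-\zeta|\ge\eta R_{C_1}/2$. The preceding fact therefore gives
$$\omega'-\zeta'=\Lambda_G(\omega-\zeta)(1+O(\eta)). \tag{10}$$
Both differences lie in the lower half-plane, so $\ell_{\zeta'}(\omega')=\ell_\zeta(\omega)+\ln\Lambda_G+O(\eta)$. Summing over the roots and using (9), we obtain
$$\tilde f(\omega')=f(\omega)+s_Z+\sum_{\text{clusters }C'\supseteq C}q_{C'}\ln\lambda_{C'}+O(n\eta)=f(\omega)+s_C+O(n\eta). \tag{11}$$
Thus the clipped values on cores are preserved up to $O(n\eta)$.

The images of the cores keep their order, and the gaps between them are the new necks. Pulled back by the parent's map $A_E$, the new neck of $C$ is $\lambda_Cd_C/\eta\le|\omega-c_C|\le\eta R_C$. In these coordinates, the new roots of $C$ lie within $2\lambda_Cd_C$ of $c_C$. The other new roots lie at distance at least $R_C/2$. This follows from (10) at an outer end of the neck, together with the inequalities $\Lambda_Cd_C\le\eta^4\Lambda_ER_C\le\eta^4\Lambda_Ed_E$, valid for every child and parent.

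Hence (7) also holds for $\tilde f$, in these coordinates. On corresponding half necks, both clipped responses traverse the same horizontal segment up to $O(n\eta)$, because their end values agree. For the unbounded neck, they agree at the finite end and have the same slope $q_Z$.

**Normalization.** Let $C_*$ be the smallest node containing $B$. Each $b\in B$ lies in a core. By the choice of centres, it is mapped to $\Lambda_{C_*}b$. Therefore the response $\omega\mapsto\tilde f(\Lambda_{C_*}\omega)$ satisfies (1) with tolerance $O(n\eta)\le\varepsilon/2$.

By (6) and (9), the numbers $\Lambda_Cd_C$ differ from one another by factors at most $e^{\mathrm{poly}}$. Applying (6) to $0$ and $1$ gives $1\le d_{C_*}\le\eta^{-5m}$. A root with smallest node $C$ has $\operatorname{Im}\zeta'\ge\eta^{5m}\Lambda_Cd_C$ and $|\zeta'|\le d_Z/\eta$. After division by $\Lambda_{C_*}$, these are the required bounds on the roots. Finally, (11) gives $|\tilde f(0)|\le|H|+1$, which bounds the logarithm of the new gain. QED

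## B Proof of Lemma 3.2

Put $r(x)=(1-|x|+1/M)/32$. The interval $[-1,1]$ is covered by $O(\log M)$ intervals with rational centres $x_0$ and radii $r(x_0)$, since these radii grow geometrically away from the ends.

Expand a function of $\mathcal A$ in the variable $(x-x_0)/r(x_0)$. Its constant term is bounded by $V$. By (2), its coefficient of order $i\ge1$ is bounded by $2n2^{-i}$. Truncating at degree $O(\log(n/\tau))$ and rounding the coefficients to a grid of step $1/\mathrm{poly}$ costs at most $\tau/10$.

The result is described by $O(\log M\log(n/\tau))$ coefficients of $O(\log(N/\varepsilon))$ bits each. Let $\mathcal N$ contain all such descriptions. QED

## C Proof of Theorem 3.1

**Size.** There are $O(MP)$ admissible lengths. For each length, $O(MN)$ intervals contain $0$ or a band endpoint. The others form $O(N)$ translation classes. There are thus at most $\mathrm{poly}\cdot|\mathcal N|^2$ states. Each rule involves at most four states and $\mathrm{poly}$ further choices.

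The functions compared in the tests are piecewise Lipschitz in $x$ or $1/x$, with $\mathrm{poly}$ pieces and constants. In the comparisons outside $I$, the logarithmic singularities at infinity cancel because the counts add up. In the start rule, use the variable $\ln\omega$. Beyond $\ln\omega=\mathrm{poly}$, the clipped function $\chi(\ln\kappa+h)$ is constant up to $\tau/10$. Sampling therefore performs each test, with the stated guarantee, in time $\mathrm{poly}$. So (3) is built in time (4).

**Derivations.** A *derivation* is a finite tree of rule applications that begins with a start rule and ends every branch with a stop rule. Counting how often each rule is used gives a feasible point of (3).

Conversely, let $y$ be feasible, and choose a start rule in its support. By (3), every state produced by a rule in the support has a rule in the support that applies to it. Continue in this way. The process ends, since $(|I|,a+b)$ decreases lexicographically. Thus (3) is feasible exactly when a derivation exists. This is decided in time (4) by processing the states in increasing order.

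A derivation can be placed on actual intervals from the top down. Indeed, two admissible intervals of equal length differ by a multiple of $\gamma(I)$, so translation preserves the admissibility of their descendants.

Add the mirror subtree at each central split. The resulting tree has at most $2n$ insertions and at most $2P+5$ generations of splits. Each generation has at most $2n$ splits. Hence the tree has at most $S$ nodes.

$\boxed{(ii)\Rightarrow(iii)}$

Take a derivation. Let $F$ have its gain $\kappa$ and all its inserted roots, including the mirror copies. Then $F\in\mathcal F_n$, and its coefficients are rational.

By induction from the leaves, $h$ differs at each node from the field of the roots in its subtree by at most $\tau$ times the size of that subtree.

Next compare $g$ with $\ln\kappa$ plus the field of all the other roots. At the top, the error is at most $\tau$. Each downward step adds at most $\tau$ plus the errors in the siblings' functions $h$. The path and the sibling subtrees are disjoint, so the total is at most $(S+1)\tau$.

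At a leaf there are no roots in the subtree, so $|f-g|\le(S+1)\tau$ on $I$. The original leaves cover $[0,R]$, and the start rule covers $[R,\infty)$. The violation of (1) is at most $\varepsilon/2+(S+2)\tau\le\varepsilon$.

$\boxed{(i)\Rightarrow(ii)}$

Take the filter of Lemma 3.1. We construct a derivation with two invariants. On arrival at $I$, the *pending* roots are those with $\operatorname{Re}\zeta\in I$ and $\operatorname{Im}\zeta\le|I|$. The endpoints of $I$ are at distance at least $\gamma(I)/2$ from the real part of every root. Both invariants hold for $[-R,R]$.

If no root is pending, stop. Otherwise choose a cut on each side, at a distance between $|I|/4$ and $|I|/3$ from the end. Each range has at least $M/12-1>2n$ grid points, and each root excludes at most one of them. Suitable cuts therefore exist, and they can be taken symmetric if $I$ is central.

Insert the pending roots that will not be pending in a child. They have $\operatorname{Im}\zeta>|I|/4$. Then split, or stop if none remain. Only intervals of length at least $2^{-P}$ are split, so all the intervals produced are admissible.

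At any stage, let $w$ be the local coordinate of a root. A root that is not pending has $|\operatorname{Re}w|\ge1+1/(2M)$ or $\operatorname{Im}w\ge1/2$. It satisfies (2), so the exact function $g$ belongs to $\mathcal A$.

A pending root has $|\operatorname{Re}w|\le1-1/(2M)$ and $|w|\le3$. It contributes $\pm\log(1-yw)$ to $\psi(y)$, where $y=1/x$. For $|y|\le1$,
$$|y-1/w|\ge\tfrac13\big(1-|y|\,|\operatorname{Re}w|\big)\ge\tfrac16\big(1-|y|+1/M\big).$$
So the exact function $\psi$ also belongs to $\mathcal A$. In both cases the bound $V$ follows from these estimates and Lemma 3.1.

Replace these functions by approximations in $\mathcal N$. In each rule, round the gain or the inserted roots to their grids. Since $|\partial\ell_\zeta/\partial\zeta|\le1/\operatorname{Im}\zeta$, rounding changes an inserted field by at most $\tau/4$. Every test then has error at most $\tau/2$ and accepts. QED

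## D Proof of Lemma 4.1

We may assume that $m$ is large. Let $w$ be the least even integer above $C\sqrt m$, where $C$ is a large constant. Put $k=9w$ and $T=57w$. Let $\mathcal P$ be the set of primes in $[18w,20w]$, so that $|\mathcal P|=O(w/\ln w)$.

We use a localized form of Vinogradov's theorem, which is a case of [6, Corollary 1.7]. For large $w$, every odd integer in $[55w,57w]$ has $\Omega(w^2/\ln^3w)$ ordered representations as a sum of three elements of $\mathcal P$.

**Routing.** Distribute the variables evenly among the even integers in $[1,w]$. Each integer receives $O(m/w)$ occurrences. Independently for each clause, choose a uniform odd integer $t'\in(56w,57w]$. For each variable of the clause, located at $t$, choose a uniform representation $t'-t=q_1+q_2+q_3$. This gives a path
$$t,\quad t+q_1,\quad t+q_1+q_2,\quad t'.$$

A step from $s$ to $s+q$ uses the *channel* $(q,\ s\bmod q)$. The *load* of a channel is the number of steps that use it. All steps start in $[1,w]\cup(18w,21w]\cup(36w,41w]$, so at most $k$ channels are used for each prime.

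A given occurrence uses a given triple with probability $O(\ln^3w/w^3)$. Fix a channel and the position of a step in its path. There are at most $|\mathcal P|^2$ choices for the other two primes. Each choice allows at most one $t$, because $w<q$. The expected load is therefore $O(m\ln w/w^2)$.

Each clause adds a load $Y\le9$ to a channel, and $\mathbf E\,16^Y\le\exp(16^9\,\mathbf EY)$. For large $C$, independence gives $\mathbf E\,16^{\text{load}}\le\sqrt w$. There are $O(w^2)$ channels, so the sum of these expectations is at most $w^3$. The method of conditional expectations finds, in polynomial time, paths for which every load is at most $\log_2w$.

**The sets.** Assign distinct binary positions $0,1,\dots$ to the steps that use each channel. A step with prime $q$ *reads*, from an integer $a$, the digit of $a\bmod q$ at its position. Let $S_t$ consist of the integers $a$ with $|a|\le3^T4^{20w}$ such that:

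- consecutive steps of a path that meet at $t$ read the same bit;
- for each variable located at $t$, the first steps of its paths read the same bit;
- each clause located at $t$ is satisfied by the bits read by the last steps of its paths.

These sets can be listed in time $2^{O(w)}$.

**Proof of (ii).** Such a polynomial $Q$ is an integer combination of the $\binom{t-1}{r}$ with $r<2k$. Every $q\in\mathcal P$ is at least $2k$, so $Q(t+q)\equiv Q(t)\pmod q$. Each step thus reads the same bit at both ends. These bits form a satisfying assignment.

**Proof of (i).** A satisfying assignment prescribes a residue for each used channel. For each $q$, interpolate these at most $k$ values by a polynomial of degree less than $k$ modulo $q$.

By the Chinese remainder theorem, choose $Q(1),\dots,Q(k)$ in $[0,\prod_{\mathcal P}q)$ to match all these polynomials. The interpolant $Q$ is integer valued and reduces to each of them. Since $\prod_{\mathcal P}q\le4^{20w}$, Newton's formula gives $|Q(t)|\le3^T4^{20w}$ for $1\le t\le T$. Hence $Q(t)\in S_t$. QED

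## E Proof of Theorem 4.1(a)

Let $\theta_J(\zeta)$ be the angle under which a real interval $J$ is seen from $\zeta$. The phase increment over $J$ is $\sum\sigma(\zeta)\theta_J(\zeta)$. We have $\theta_{\mathbb R}=\pi$ and
$$\theta_J(\zeta)\le\frac{|J|}{\operatorname{dist}(\zeta,J)},\qquad \theta_J(\zeta)\le\frac{\operatorname{Im}\zeta}{\operatorname{dist}(\operatorname{Re}\zeta,J)}.$$
Also, $\theta_J(\zeta)>\pi/2$ exactly when $\zeta$ lies in the open disc with diameter $J$.

**The instance.** Start from the output of Lemma 4.1. Below, $o(1)$ refers to $k\to\infty$. For a large integer constant $C_1$, put
$$\rho=2^{C_1+2},\qquad \nu=2^{C_1k}\rho^k,\qquad \Delta=2^{2k+4},\qquad n=2(\nu+T).$$
Then $\nu\rho^{-2k}=4^{-k}$. Define
$$u_t=\frac{t}{\rho T},\qquad \beta(u)=2\nu\int_0^{1/2}\log_2(1/u-y)\,dy.$$

Choose integers $b_t$ within $1$ of $\beta(u_t)$, and note that $\beta(u_t)\ge\nu$. Put $E_t=b_t+\Delta S_t$ and $D=2\max_tb_t$. For large $C_1$, we have $E_t\subset[0,D)$.

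Choose rationals $\omega_t$ within $2^{-n}$ of $u_t^{-1/2}$. They exceed $2$ and are at least $1/(2T)$ apart. Near $\omega_t$, use the coordinate $x=2^{n+D}(\omega-\omega_t)$.

With $\varepsilon=10^{-4}$, impose the following constraints. Each phase is prescribed up to $\pi\varepsilon/4$.

- The phases at $\omega=1,\ 2^n,\ 2^{n+1}$ are $\nu\pi,\ \nu\pi,\ 0$.
- For each $t$, the phases at $x=-1,\ 1,\ 2^D$ are $\nu\pi,\ (\nu+1)\pi,\ \nu\pi$.
- For each $t$, the gain at $x=-2$ lies in $[1/8,16]$.
- For each $t$ and each integer $i\in[0,D)\setminus E_t$, the gain is at most $2^{i+5}$ for $2^i\le x\le2^{i+1}$.

The instance has size $N=2^{O(k)}$ and is computed in time $2^{O(k)}$.

**From a filter to a polynomial.** Let $F\in\mathcal F_n$ satisfy the constraints with tolerance $\varepsilon$. Each prescribed phase is then met within $2\varepsilon$.

Near $\omega_t$, the phase rises and falls by more than $3$ on intervals of length at most $2^{-n}$. So there are a zero and a pole within $n2^{-n}$ of $\omega_t$. Set these aside, together with their mirror images. At most $2\nu$ zeros and $2\nu$ poles remain.

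The phase rises by at least $2\nu\pi-4\varepsilon$ on $[-1,1]$, and the roots set aside contribute $o(1)$. Hence exactly $2\nu$ zeros remain, and each has $|\zeta|<1$. The phase falls by at least $2\nu\pi-8\varepsilon$ on the two intervals $\pm[2^n,2^{n+1}]$ together. Each remaining pole therefore sees them under a total angle above $\pi/2$, and so has $|\zeta|>2^n$.

Let $z,p$ be the local coordinates of the zero and pole near $\omega_t$. The field of all the other roots varies by $o(1)$ on $-2\le x\le2^D$. For some real $v_t$, the gain on this range is thus
$$(1+o(1))\,2^{v_t}\,\frac{|x-z|}{|x-p|}. \tag{12}$$

The phase constraints give $|z|<1$ and $\theta_{[1,2^D]}(p)\ge\pi-5\varepsilon$. Hence $\xi=\operatorname{Re}p$ lies in $(1,2^D)$, and $\operatorname{Im}p\le6\varepsilon(\xi-1)$. The gain constraint at $x=-2$ gives
$$\xi/27\le2^{v_t}\le68\xi .$$
At $x=\xi$, the gain is at least $(1-o(1))2^{v_t}/(6\varepsilon)>60\xi$. The last constraint then forces $\lfloor\log_2\xi\rfloor\in E_t$. So there is $a_t\in S_t$ with
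$$|v_t-\beta(u_t)-\Delta a_t|\le9. \tag{13}$$

Up to $o(1)$ and a constant independent of $t$, the number $v_t$ equals $\sum\log_2|u_t^{-1/2}-\zeta|$, summed over the remaining zeros. Indeed, the other pairs that were set aside contribute $o(1)$, and the remaining poles are far away.

Expand this sum in powers of $u^{1/2}$. The odd powers cancel by mirror symmetry. After subtraction of $\beta(u)$, the logarithmic term also cancels. What is left is a power series in $u$ with coefficients bounded by $3\nu$. For $u\le1/\rho$, its terms of degree at least $2k$ add up to $O(\nu\rho^{-2k})=o(1)$.

By (13), $\Delta a_t$ is within $10$ of a polynomial in $t$ of degree less than $2k$. The differences of order $2k$ of the integer sequence $(a_t)$ are thus bounded by $10\cdot2^{2k}/\Delta<1$, so they vanish. By Lemma 4.1(ii), the formula is satisfiable.

**From a polynomial to a filter.** Let $Q$ be as in Lemma 4.1(i), and write $\Delta\cdot Q(\rho Tu)=\sum_rc_ru^r$. Newton's formula gives $|c_r|\le2^{O(k)}\rho^k$, with a constant independent of $C_1$.

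Let $h$ be the polynomial of degree less than $2k$ such that
$$\int_0^{1/2}y^rh(y)\,dy=-r\,c_r\ln2\qquad(0\le r<2k).$$
The Legendre polynomials of these degrees on $[0,\frac12]$ are bounded by $1$ and have coefficients $2^{O(k)}$. Expanding $h$ in them gives $|h|\le2^{O(k)}\rho^k$. Fix $C_1$ so large that $|h|\le\nu$.

The density $2\nu+h$ is positive and has mass $\nu$. Cut $[0,\frac12]$ into $\nu$ intervals of mass one, and choose a point $y_i$ in each. For $u\le1/\rho$, the function $y\mapsto\log_2(1/u-y)$ has total variation at most $1/4$. Consequently,
$$\Big|\sum_i\log_2(1/u_t-y_i)-\beta(u_t)-\Delta\cdot Q(t)+c_0\Big|\le\tfrac14+O(\nu\rho^{-2k}).$$

Place zeros at $\pm\sqrt{y_i}$, and $\nu$ poles at each of $\pm\frac32 2^n$. For each $t$, put $i_t=b_t+\Delta\cdot Q(t)\in E_t$. Place a zero at $x=0$ and a pole at $x=\frac32 2^{i_t}$, together with their mirror images. Give all the roots a sufficiently small positive imaginary part. The phase constraints then hold.

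Choose $\kappa$ so that $|v_t-i_t|\le3/2$ for all $t$. By (12), the gain at $x=-2$ lies in $[1/7,6]$. On $[2^i,2^{i+1}]$ with $i\ne i_t$, we have $|x-p|\ge2^{i_t-1}$, so the gain is at most $2^{i+4}$. The instance is therefore feasible.

An algorithm with running time $O(N^{c\log N})$ would now decide the formula in time $2^{O(cm)+O(\sqrt m)}$. For small $c$, this contradicts ETH. QED

## F Proof of Theorem 4.1(b)

SUBSET PRODUCT asks whether some subfamily of given integers $c_1,\dots,c_m\ge2$ has a given product $c\ge1$. It is NP-complete [4].

Define windows $J_i=[\alpha_i,\beta_i]$ by $\alpha_1=1$, $\beta_i=c_i\alpha_i$ and $\alpha_{i+1}=2\beta_i$. Put $A=(2c\beta_m)^m$ and $\delta=A^{-2C}$, where $C$ is a large integer constant. The notation $\tilde O$ hides factors $A^{O(1)}$ whose exponent is independent of $C$.

Take $n=2m$ and $\varepsilon=\delta^3$. Impose the following constraints, with each phase prescribed up to $\pi\delta^3$.

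- The phases at $\alpha_i,\ \beta_i,\ \delta^{-2},\ 2\delta^{-2}$ are $(i-1)\pi,\ i\pi,\ m\pi,\ 0$.
- The gain is at least $\delta^2$ on each interval $[\alpha_i+2\delta,\beta_i-2\delta]$.
- Up to a factor $1+\sqrt\delta$, the gain is $1$ at $\omega=0$ and $\delta^{-2m}(c\prod_i\alpha_i)^{-2}$ at $\omega=1/\delta$.

These data have polynomial length.

Suppose that a suitable subfamily exists. Put zeros at $\pm(\beta_i-\delta)$ for its members and at $\pm(\alpha_i+\delta)$ for the other indices. Put $m$ poles at each of $\pm\frac32\delta^{-2}$. Lift the roots slightly and normalize $F(0)=1$. The phase constraints hold. The gain on the inner intervals is at least $\delta/A^{O(1)}$, and the gain at $1/\delta$ has relative error $\tilde O(\delta)$. The instance is feasible.

Conversely, let $F\in\mathcal F_n$ satisfy the constraints with tolerance $\varepsilon$. As in Appendix E, the phase drop forces $2m$ poles of modulus above $\delta^{-2}$. On $[0,1/\delta]$, their contribution to the gain is constant up to a factor $1+O(m\delta)$.

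The total phase rise on the windows $\pm J_i$ is at least $2m\pi-\tilde O(\delta^3)$. So there are $2m$ zeros, and each sees the complement of the windows under a total angle $\tilde O(\delta^3)$. In particular, each has $|\zeta|<\beta_m$. The angle of the gap $[-1,1]$ then gives $\operatorname{Im}\zeta=\tilde O(\delta^3)$. Every gap has length at least $2$, so $\operatorname{Re}\zeta$ lies in a window.

Each window needs a zero above it to produce its phase rise. Hence each has exactly one. At the real part of that zero, the gain is $\tilde O(\delta^3)$. By the second constraint, this real part is within $2\delta$ of an end of the window.

Let $K$ be the set of indices for which that end is $\beta_i$. The ratio of the gains at $1/\delta$ and $0$ gives
$$\frac1c\prod_{i\in K}c_i=1+O(\sqrt\delta)+\tilde O(\delta).$$
For large $C$, the error is less than $1/c$. The product is an integer, so it equals $c$. QED
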